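\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\OP}{\mathrm O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bur}{\mathrm{bur}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{Separating signal from batch effect in a covariance model with Haar-rotated spikes: sharp thresholds in rank and sample size}
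\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ Gaussian observations with covariance $A_p+O_pB_pO_p^*+I_p$, where $A_p$ is a signal, $O_pB_pO_p^*$ is a batch effect, and $O_p$ is a Haar orthogonal or unitary matrix. Sakuma and Valeau asked whether the sample eigenvalues reveal which spikes come from which term. We answer this question for $K\ge3$ spikes of unknown strengths and known multiplicities of order $m=o(p)$, for every limit $c\in[0,\infty]$ of $p/n$. For simple spikes the answer is no, whatever the sample size. For $m\to\infty$ we find the threshold above which the two groups can be recovered and below which no procedure beats guessing. If the largest spike is above the BBP threshold, it is $nm^2\asymp p^2$, and one cluster of outliers then labels all the spikes, including those hidden in the bulk. If all spikes are below the BBP threshold, it is $m^3\asymp p^2(p/n)^{(K+1)/2}$. Thus the required rank jumps from $p^{1/2}$ to $p^{2/3}$ at the BBP transition, and separation can succeed with $n=o(p)$ observations. When $p/n\to0$ we also compute the exact optimal testing error in the critical window. The estimators are explicit. The lower bounds follow from total variation inequalities for the joint law of all sample eigenvalues, valid at every sublinear rank.
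\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification.} Primary 60B20; Secondary 62H15, 62H25.\par
\noindent\textbf{Keywords.} Spiked covariance model; Haar random matrices; batch effects; blind separation; BBP transition; total variation.\par}

\tableofcontents

\section{Introduction}

A covariance matrix that contains both a signal and a batch effect has two families of spikes, but its spectrum displays them in a single list. Sakuma and Valeau \cite{SV} model the batch effect as a uniformly rotated matrix of low rank. They find the fluctuations of the sample spikes and construct a test for the value of one spike. The test has to be told which spikes are signals. In \cite[Section~5.2]{SV} they leave open whether this can be learned from the sample eigenvalues.

We determine when it can. The information lies in the way a repeated spike is split by the spikes of the other family. The amount of data needed to read this splitting changes abruptly at the BBP transition.

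\subsection{The classical spiked covariance model}

In the model of Johnstone \cite{J}, the covariance is the identity plus a matrix of fixed rank, whose nonzero eigenvalues are the spikes. Let $p/n\to c$. A spike $\theta>\sqrt c$ produces a sample outlier near
\[
\phi_c(\theta)=(1+\theta)(1+c/\theta),
\]
and a spike $\theta<\sqrt c$ produces none \cite{BBP,BS}. This is the BBP transition. We call a spike of the second kind \emph{buried}. Finitely many buried spikes cannot be detected consistently, although each of them shifts the linear statistics of the bulk \cite{OMH}.

\subsection{The model studied in this paper}

The population covariance is
\begin{equation}\label{e:model}
\Sigma_p=A_p+O_pB_pO_p^*+I_p .
\end{equation}
The noise level is known and normalized to one. There are $K$ unknown spikes $\theta_1>\dots>\theta_K>0$. The spike $\theta_\ell$ is an eigenvalue of exactly one of $A_p$ and $B_p$, with multiplicity $d_\ell m$. The integers $d_\ell$ are fixed, and $m=o(p)$. The model of \cite{SV} has $m=d_1=\dots=d_K=1$.

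Exchanging $A_p$ and $B_p$ does not change the law of the spectrum. The target is therefore the unordered division of the spikes into two groups, which we call the \emph{labeling}. One external bit, such as the knowledge that $\theta_1$ is a signal, then names the groups.

\subsection{Two competing scales}

The rotation turns each repeated spike into a cluster of width of order $m/p$. The displacement of the cluster is of no use, since it can be absorbed into the unknown $\theta_\ell$. Its variance cannot be absorbed, and it is a sum over the spikes of the opposite group.

The width $m/p$ must be compared with the smallest width that the sample spectrum can resolve. For a cluster of outliers this is $n^{-1/2}$. When all clusters are buried, the data give access to the $k$-th power sum of the population eigenvalues with an error of order $(p/n)^{k/2}$. The first $K$ power sums are spent on the unknown strengths. A width $\rho$ moves the next one by about $m\rho^2$, so the resolution is $m^{-1/2}(p/n)^{(K+1)/4}$. Our theorems show that these heuristic scales are attained and that no function of the spectrum improves on them.

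\subsection{Main results}

Table~\ref{t:four} summarizes Theorem~\ref{t:main}. The ratio $p^2/n$, which governs the fluctuations in \cite{SV}, reappears in the first two rows as $p^2/(nm^2)$. In the last row the threshold depends on the number of spikes.

\begin{table}[H]
\caption{Below the critical multiplicity all labelings are indistinguishable. Above it, provided $m\to\infty$, the labeling is recovered for almost every $\theta$.}\label{t:four}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Critical multiplicity & Statistic\\
\midrule
$p/n\to0$ & $m\asymp p/\sqrt n$ & spread of the top cluster\\
$p/n\to c\in(0,\infty)$, $\theta_1>\sqrt c$ & $m\asymp p^{1/2}$ & spread of the top cluster\\
$p/n\to c\in(0,\infty)$, $\theta_1<\sqrt c$ & $m\asymp p^{2/3}$ & $K+1$ moments\\
$p/n\to\infty$ & $m\asymp p^{2/3}(p/n)^{(K+1)/6}$ & $K+1$ moments\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{t:simple} shows that simple spikes can never be labeled. Theorem~\ref{t:crit} describes the transition in the first row exactly. Theorem~\ref{t:comp}, which yields the lower bounds, applies to arbitrary deterministic clustered spectra.

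\subsection{Related work}

\textbf{Haar-rotated spikes.} Population fluctuations at fixed rank were computed by Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS}, and the sampling step was added in \cite{SV}. Proposition~\ref{p:pop} is a block version of their second order expansion. Huang \cite{H} located the outliers of perturbations of rank $o(p)$.

\textbf{Separating two sources.} Ying \cite{Y} gave a numerical method for blind free deconvolution within one-parameter families. That setting requires ranks proportional to $p$, whereas here both summands have limiting spectral distribution $\delta_0$. Li, Li and Yao \cite{LLY} study the coexistence of covariance spikes and spikes caused by a mean shift.

\textbf{Testing and estimation.} Tests for equality of population eigenvalues are classical \cite{A}. Theorem~\ref{t:comp}(a) uses the second moment method as in Cai and Ma \cite{CM}. Likelihood ratios for finitely many buried spikes were analyzed by Onatski, Moreira and Hallin \cite{OMH}, and through a conditioned second moment by Perry, Wein, Bandeira and Moitra \cite{PWBM}. Moment matching is a standard source of lower bounds; see Wu and Yang \cite{WY}. Our outlier statistic is a contour integral of the type introduced by Mestre \cite{Me}. Our moment statistic combines the cycle estimator of Kong and Valiant \cite{KV} with moment inversion as in \cite{BCY}.

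\textbf{Our contribution.} We prove matching upper and lower bounds for the labeling problem. Two points need new arguments. In the buried regime, the competing models may both be far from white noise, so a comparison with white noise does not suffice. We join them by a path along which $K$ power sums are constant, and reduce the derivative along this path to problems with only $K+1$ spikes. In the outlier regime, the sampling bias of the cluster variance can greatly exceed the signal, and even its second order term is comparable to the signal. We show that our statistic cancels both orders.

\subsection{Organization of the paper}

Section~\ref{s:model} fixes the notation. Section~\ref{s:results} states the theorems and defines the estimators. Section~\ref{s:proofs} contains the proofs, and Section~\ref{s:disc} lists what remains open. Appendix~\ref{s:facts} proves auxiliary facts, and Appendix~\ref{s:outlier} analyzes the outlier statistic.

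\section{Model, notation and preliminaries}\label{s:model}

\subsection{The model}

The field is $\mathbb R$, with $\kappa=2$, or $\mathbb C$, with $\kappa=1$. Accordingly, Haar matrices are orthogonal or unitary, and standard Gaussian variables are real or circular complex, of variance one. Fix $K\ge3$ and positive integers $d_1,\dots,d_K$. Put $m_\ell=d_\ell m$ and $N=\sum_\ell m_\ell$, and divide $\{1,\dots,N\}$ into consecutive blocks $I_\ell$ of sizes $m_\ell$. All limits are taken as
\[
p\to\infty,\qquad m/p\to0,\qquad p/n\to c\in[0,\infty].
\]

Let $\Theta=\{\theta\in\mathbb R^K:\theta_1>\dots>\theta_K>0\}$. A labeling is an unordered pair $\cP=\{J,J^c\}$ with $J\subset\{1,\dots,K\}$. One part may be empty, so detecting a batch effect is included. We write $j\nsim\ell$ if $j$ and $\ell$ lie in different parts. The nonzero eigenvalues of $A_p$ are the $\theta_\ell$ with $\ell\in J$, and those of $B_p$ are the $\theta_\ell$ with $\ell\notin J$, with multiplicities $m_\ell$.

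Given $O_p$, the columns $X_1,\dots,X_n$ of the data matrix $X$ are independent centered Gaussian vectors with covariance \eqref{e:model}. Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_n$ be the eigenvalues of $S=X^*X/n$. Apart from zeros, they are those of the sample covariance matrix. Their law $\PP_{\theta,\cP}$ does not depend on the eigenvectors of $A_p$ and $B_p$. For a probability density $\pi$ on $\Theta$, put
\[
\PP_{\pi,\cP}=\int\PP_{\theta,\cP}\,\pi(\theta)\,d\theta .
\]
The labeling will be read from the quantities
\begin{equation}\label{e:v}
v_\ell(\theta,\cP)=d_\ell^2\sum_{j\nsim\ell}d_j\Bigl(\frac{\theta_\ell\theta_j}{\theta_\ell-\theta_j}\Bigr)^2,
\qquad
v_0(\theta,\cP)=\sum_{\ell=1}^K v_\ell(\theta,\cP)\prod_{j\ne\ell}(\theta_\ell-\theta_j).
\end{equation}
We call $\theta$ \emph{generic} if $\cP\mapsto v_1(\theta,\cP)$ and $\cP\mapsto v_0(\theta,\cP)$ are both injective. By Lemma~\ref{a:generic}, this excludes only a proper algebraic subset.

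We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\TV$ for total variation distance. Constants $C$ do not depend on $p,n,m$.

\subsection{Clustered spectra}

For $h\in(0,\infty)^N$, let $\Q_h$ be the law of the sample eigenvalues when the covariance is $I_p+\diag(h,0,\dots,0)$. Define the centers, deviations, spreads and width of $h$ by
\[
x_\ell=\frac1{m_\ell}\sum_{i\in I_\ell}h_i,\qquad
\delta_i=h_i-x_\ell\ \ (i\in I_\ell),\qquad
D_\ell=\sum_{i\in I_\ell}\delta_i^2,\qquad
\rho=\max_i|\delta_i| .
\]
For $y\in\Theta$, let $[y]\in\mathbb R^N$ be the vector equal to $y_\ell$ on $I_\ell$. The map
\[
\Psi(y)=\Bigl(\sum_\ell d_\ell y_\ell^k\Bigr)_{k=1}^K
\]
is a diffeomorphism of $\Theta$ onto an open set (Lemma~\ref{a:power}). The \emph{matched centers} of $h$ are $y=\Psi^{-1}\bigl((m^{-1}\sum_ih_i^k)_{k\le K}\bigr)$, so that $h$ and $[y]$ share their first $K$ power sums. Here and below, an undefined quantity is given an arbitrary value.

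\subsection{Known results used as inputs}

Besides the Gaussian Poincar\'e inequality, we use the following facts.

\begin{itemize}
\item[(F1)] If $Z$ is a standard Gaussian $q\times n$ matrix, $q\le n$, and $R$ is a deterministic complex diagonal matrix, then $\|n^{-1}(ZRZ^*-(\Tr R)I_q)\|$ has $L^t$ norm at most $C_t\|R\|\sqrt{q/n}$ for every $t<\infty$. This is Bernstein's inequality on a net, as in \cite[Section~4.6]{V}.

\item[(F2)] Let $S_{\mathrm w}=Z^*Z/n$ with $Z$ standard Gaussian of size $p'\times n$ and $p'/n\to c<\infty$. In probability, $\|S_{\mathrm w}\|\to b_c=(1+\sqrt c)^2$, and $n^{-1}\Tr(z-S_{\mathrm w})^{-1}$ converges locally uniformly off $[0,b_c]$ to an analytic function $\mathsf g(z)$. This function maps $(b_c,\infty)$ onto $(0,(1+\sqrt c)^{-1})$ with negative derivative, and $\mathsf g(\phi_c(\theta))=(1+\theta)^{-1}$ for $\theta>\sqrt c$ \cite{BaiS}. For $c=0$, $\mathsf g(z)=1/z$.

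\item[(F3)] Let $V$ be Haar of size $q$, let $\Delta$ be real, diagonal and traceless, and put $F=\Tr(\Delta V\Delta V^*)$. Then $\E e^{tF}\le\exp(Ct^2\|\Delta\|^4)$. Indeed, $F$ is centered and $2\sqrt q\|\Delta\|^2$-Lipschitz, so concentration on $SO(q)$ or $U(q)$ applies \cite[Chapter~5]{Mec}. If $q\to\infty$, $\|\Delta\|\le C$ and $q^{-1}\Tr\Delta^2\to s$, then $F$ converges in law to $\mathcal N(0,\kappa s^2)$. This follows from \cite{MSS,MP} along subsequences on which the spectral distribution of $\Delta$ converges.
\end{itemize}

\section{Main results}\label{s:results}

\subsection{The separation theorem}

Define
\begin{align*}
\Theta^{\out}&=\{\theta\in\Theta:\theta_1>\sqrt c\},&\mathsf S^{\out}&=\frac{nm^2}{p^2},\\
\Theta^{\bur}&=\{\theta\in\Theta:\theta_1<\sqrt c\},&\mathsf S^{\bur}&=\frac{m^3}{p^2}\Bigl(\frac np\Bigr)^{(K+1)/2}.
\end{align*}

\begin{thm}[Sharp thresholds]\label{t:main}
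Let $\star\in\{\out,\bur\}$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\mathsf S^\star\to0$, then $\TV(\PP_{\pi,\cP},\PP_{\pi,\cP'})\to0$ for every probability density $\pi$ on $\Theta^\star$ and all labelings $\cP,\cP'$.
\item[\textnormal{(ii)}] If $\mathsf S^\star\to\infty$ and $m\to\infty$, then the estimator $\widehat\cP^\star$ of Section~\ref{s:est} satisfies $\PP_{\theta,\cP}(\widehat\cP^\star=\cP)\to1$ for every generic $\theta\in\Theta^\star$ and every $\cP$.
\end{enumerate}
\end{thm}

In case (i), no test distinguishes two given labelings consistently on any set of strengths of positive Lebesgue measure. In case (ii), one estimator distinguishes all labelings at almost every $\theta$.

\begin{thm}[Simple spikes]\label{t:simple}
If $m_1=\dots=m_K=1$, then $\TV(\PP_{\pi,\cP},\PP_{\pi,\cP'})\to0$ for every sequence $n$, every density $\pi$ on $\Theta$, and all $\cP,\cP'$.
\end{thm}

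\begin{rem}[Sample eigenvectors do not help]
Suppose that the eigenvectors of $A_p$ are unknown, and give them the uniform prior. The law of $X$ is then invariant under rotations on both sides, so the sample eigenvalues are sufficient. Our lower bounds therefore extend to procedures that use the whole data matrix.
\end{rem}

\subsection{The estimators}\label{s:est}

Average $\operatorname{Re}\Tr(X_{i_1}X_{i_1}^*\cdots X_{i_k}X_{i_k}^*)$ over distinct indices $i_1,\dots,i_k$, and average again after replacing $X$ by $XV$, with $V$ Haar of size $n$. The result $\widehat t_k$ is a conjugation invariant polynomial in $S$, hence a function of the sample eigenvalues. With $\widehat t_0=p$, put
\[
\widehat M_k=\sum_{j=0}^k\binom kj(-1)^{k-j}\,\widehat t_j,\qquad
\widehat\theta=\Psi^{-1}(\widehat M_1/m,\dots,\widehat M_K/m).
\]
For a cluster of outliers, put $g_\ell(z)=n^{-1}\sum_{j\notin I_\ell}(z-\widehat\lambda_j)^{-1}$, where $j$ ranges over $\{1,\dots,n\}\setminus I_\ell$, and
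\begin{equation}\label{e:T}
T_\ell=\sum_{i\in I_\ell}g_\ell(\widehat\lambda_i)^2-\frac1{m_\ell}\Bigl(\sum_{i\in I_\ell}g_\ell(\widehat\lambda_i)\Bigr)^2
-\frac1{n^2}\sum_{j\notin I_\ell}\Bigl(\sum_{i\in I_\ell}\frac1{\widehat\lambda_i-\widehat\lambda_j}\Bigr)^2 .
\end{equation}
Finally, set
\[
\widehat v_1=\frac{p^2}{m^3}(1+\widehat\theta_1)^4\,T_1,\qquad
\widehat v_0=\frac{2p^2}{(K+1)m^3}\Bigl(\widehat M_{K+1}-\sum_\ell m_\ell\widehat\theta_\ell^{\,K+1}\Bigr).
\]
The estimator $\widehat\cP^{\out}$ minimizes $|\widehat v_1-v_1(\widehat\theta,\cP)|$ over $\cP$, and $\widehat\cP^{\bur}$ minimizes $|\widehat v_0-v_0(\widehat\theta,\cP)|$.

\subsection{The critical window when $p/n\to0$}

\begin{thm}[Exact error at the transition]\label{t:crit}
Assume $p/n\to0$, $m\to\infty$ and $nm^2/p^2\to\tau\in(0,\infty)$. Define $\mu(\theta,\cP)\in\mathbb R^K$ by
\[
\mu_\ell(\theta,\cP)=\frac{\tau\,v_\ell(\theta,\cP)}{\sqrt{2\kappa}\,d_\ell(1+\theta_\ell)^2}.
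\]
For every density $\pi$ on $\Theta$ and all $\cP,\cP'$,
\begin{equation}\label{e:crit}
\TV(\PP_{\pi,\cP},\PP_{\pi,\cP'})\to\int\Bigl[2\Phi\Bigl(\tfrac12|\mu(\theta,\cP)-\mu(\theta,\cP')|\Bigr)-1\Bigr]\pi(\theta)\,d\theta,
\end{equation}
where $\Phi$ is the standard normal distribution function and $|\cdot|$ is the Euclidean norm. The same limit holds if only $(\widehat\theta,T_1,\dots,T_K)$ is observed.
\end{thm}

The smallest possible sum of the two error probabilities is one minus the left side of \eqref{e:crit}.

\subsection{The resolution of the sample spectrum}

The next theorem does not involve the Haar model.

\begin{thm}[Comparison inequalities]\label{t:comp}
Let $\mathcal K\subset\Theta$ be compact. There are $C,\rho_0>0$ such that the following holds for large $p$ and every $h$ with centers $x\in\mathcal K$ and width $\rho\le\rho_0$.
\begin{enumerate}
\item[\textnormal{(a)}] If $c<\infty$, then $\TV(\Q_h,\Q_{[x]})\le Cn\rho^2$.
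\item[\textnormal{(b)}] If $\mathcal K\subset\Theta^{\bur}$ and $n\ge p^{1/4}$, then the matched centers $y$ exist and
\[
\TV(\Q_h,\Q_{[y]})\le Cm\rho^2(n/p)^{(K+1)/2}.
\]
\end{enumerate}
\end{thm}

\subsection{An example: three spikes}

Let $K=3$ and $d_1=d_2=d_3=1$. Then $v_1=\sum_{j\nsim1}(\theta_j^{-1}-\theta_1^{-1})^{-2}$, and \eqref{e:v} simplifies to $v_0=\sum_{\ell<j,\ \ell\nsim j}\theta_\ell^2\theta_j^2$. Every $\theta$ is generic. For $\theta=(3,2,1)$, the labelings $123$, $1|23$, $2|13$, $3|12$ give $v_1=0,\ 38.25,\ 36,\ 2.25$ and $v_0=0,\ 45,\ 40,\ 13$. The critical multiplicity is $p^{1/2}$ when $n=p/8$, and $p^{2/3}$ when $n=p/10$.

\section{Proofs}\label{s:proofs}

\subsection{Conditional reduction to a clustered spectrum}

Let $h=h(\theta,O_p)$ list the $N$ largest eigenvalues of $A_p+O_pB_pO_p^*$ in decreasing order. The eigenvectors of $A_p$ and $B_p$ are kept fixed as $\theta$ varies. Given $O_p$, the sample eigenvalues have law $\Q_h$.

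\begin{prop}[Population clusters]\label{p:pop}
Fix a labeling $\cP$.
\begin{enumerate}
\item[\textnormal{(a)}] For each $\theta$, $|x-\theta|+\rho=\OP(m/p)$.
\item[\textnormal{(b)}] If $m\to\infty$, then $p^2m^{-3}D_\ell\to v_\ell(\theta,\cP)$ in probability.
\item[\textnormal{(c)}] If $\theta$ has density $\pi$ and is independent of $O_p$, then the laws of the centers $x$ and of the matched centers $y$ converge to $\pi$ in total variation.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: the Gram matrix.} Choose an orthonormal basis of each spike eigenspace of $A_p$ and of $O_pB_pO_p^*$. Let $\Gamma=I_N+\mathcal E$ be the Gram matrix of these $N$ vectors, and let $H=\diag[\theta]$. Then $h$ is the spectrum of $H^{1/2}\Gamma H^{1/2}$, and also of $\Gamma^{1/2}H\Gamma^{1/2}$.

The block $\mathcal E_{\ell j}$ vanishes unless $\ell\nsim j$. The other blocks form a corner of a Haar matrix and its adjoint. Represent the relevant columns of this Haar matrix as $G(G^*G)^{-1/2}$, with $G$ standard Gaussian of size $p\times\operatorname{rank}B_p$. By (F1), in operator norm,
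\begin{equation}\label{e:corner}
\mathcal E_{\ell j}=p^{-1/2}G_{\ell j}+\oP(\sqrt{m/p})\quad(\ell\nsim j),\qquad
\epsilon:=\|\mathcal E\|=\OP(\sqrt{m/p}).
\end{equation}
For fixed $\ell$, the $G_{\ell j}$ are independent standard Gaussian $m_\ell\times m_j$ matrices.

\step{Step 2: block diagonalization.} Put $R=H^{1/2}\mathcal EH^{1/2}$. The anti-Hermitian matrix $\Omega$ with off-diagonal blocks $R_{\ell j}/(\theta_\ell-\theta_j)$ and zero diagonal blocks satisfies $[\Omega,H]=-R$. Hence
\[
e^\Omega(H+R)e^{-\Omega}=H+\tfrac12[\Omega,R]+\mathrm O(\epsilon^3).
\]
A second conjugation of the same kind removes the off-diagonal blocks of $[\Omega,R]$ at a cost $\mathrm O(\epsilon^4)$. By Weyl's inequality, $(h_i)_{i\in I_\ell}$ is within $\mathrm O(\epsilon^3)$ of the spectrum of
\[
\theta_\ell I+\sum_{j\nsim\ell}\frac{\theta_\ell\theta_j}{\theta_\ell-\theta_j}\,\mathcal E_{\ell j}\mathcal E_{\ell j}^* .
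\]
This proves (a). For $W_j=G_{\ell j}G_{\ell j}^*-m_jI$, a computation of the means and the Poincar\'e inequality give $\Tr W_j=\OP(m)$ and $\Tr W_jW_{j'}=\mathbf 1_{j=j'}m_\ell^2m_j+\OP(m^2)$. With \eqref{e:corner}, this proves (b).

\step{Step 3: absorbing the displacement.} Let $E_j$ be the coordinate projection on $I_j$, and let $\Pi_\ell$ be the spectral projection of $\Gamma^{1/2}H\Gamma^{1/2}$ on its $\ell$-th cluster. Locally uniformly in $\theta$, we have $\|\Pi_\ell-E_\ell\|=\mathrm O(\epsilon)$, and so
\[
\frac{\partial x_\ell}{\partial\theta_j}=\frac1{m_\ell}\Tr(\Pi_\ell\Gamma^{1/2}E_j\Gamma^{1/2})=\mathbf 1_{\ell=j}+\mathrm O(\epsilon).
\]
Also, $m^{-1}\sum_ih_i^k=m^{-1}\Tr(H\Gamma)^k$ is a polynomial in $\theta$ whose coefficients are within $\mathrm O(\epsilon)$ of those of $\Psi_k$. Thus both $\theta\mapsto x$ and $\theta\mapsto y$ converge in probability to the identity, in $C^1$ on compact sets. In particular, with probability tending to one they are injective on any given convex compact set. The change of variables formula proves (c) for continuous compactly supported $\pi$. Such densities are dense in $L^1$.
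\end{proof}

Several statements below concern deterministic sequences $h$ satisfying
\begin{equation}\label{e:H}
m\to\infty,\qquad x\to\theta\in\Theta,\qquad\rho=\mathrm O(m/p).
\end{equation}
Since they hold for all such sequences, they hold uniformly on $\{|x-\theta|+\rho\le Mm/p\}$ for every $M$. By Proposition~\ref{p:pop}(a), they then hold in the Haar model.

\subsection{Proof of Theorem~\ref{t:comp}}

\subsubsection{Proof of (a)}\label{s:a}

Put $\Delta_\ell=(1+x_\ell)^{-1}\diag(\delta_i)_{i\in I_\ell}$. Let $P_\ell$ be the law of an $m_\ell\times n$ matrix whose columns, given a Haar matrix $V$, are independent Gaussian vectors with covariance $I+V\Delta_\ell V^*$. Let $P^0_\ell$ be the standard Gaussian law. Multiply the $\ell$-th matrix by $\sqrt{1+x_\ell}$, stack the $K$ matrices, append $p-N$ standard Gaussian rows, and take the sample eigenvalues. This operation depends only on $x$. It sends $\bigotimes P_\ell$ to $\Q_h$ and $\bigotimes P^0_\ell$ to $\Q_{[x]}$.

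Let $L$ be the density of $\bigotimes P_\ell$ with respect to $\bigotimes P_\ell^0$, and let $\E_0$ be expectation under the latter. Gaussian integration gives
\begin{equation}\label{e:L2}
\E_0L^2=\prod_\ell\E\det(I-\Delta_\ell V\Delta_\ell V^*)^{-n/\kappa}
=e^{\mathrm O(nm\rho^4)}\prod_\ell\E\exp\Bigl(\frac n\kappa\Tr\Delta_\ell V\Delta_\ell V^*\Bigr).
\end{equation}
For large $p$ we have $m\le n$, so (F3) bounds this by $\exp(Cn^2\rho^4)$. Since $2\TV\le(\E_0L^2-1)^{1/2}$, the claim follows if $n\rho^2\le1$. Otherwise it is trivial.\qed

\subsubsection{A bound on divided differences}

Fix a measurable function $f$ of the sample eigenvalues with $|f|\le1$. The function $u(h)=\int f\,d\Q_h$ is smooth and symmetric. For a set $I$ of indices at which the $h_i$ are distinct, put
\[
\mathcal D_Iu=\sum_{i\in I}\frac{\partial_iu}{\prod_{j\in I\setminus\{i\}}(h_i-h_j)} .
\]
This is the divided difference of the values $\partial_iu$ at the nodes $h_i$.

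\begin{lem}\label{l:dd}
Fix $k\ge2$ and $0<a<b<\sqrt c$, and assume $n\ge p^{1/4}$. For large $p$,
\[
|\mathcal D_Iu(h)|\le C(n/p)^{k/2},
\]
uniformly in $f$, in $h\in[a,b]^N$ and in sets $I$ of size $k$.
\end{lem}

\begin{proof}
Take $I=\{1,\dots,k\}$, freeze the other coordinates, and regard $u$ as a function on $[a,b]^k$.

\step{Step 1: the operator $\mathcal D_I$.} Let $\sigma_i$ exchange $h_i$ and $h_{i+1}$, and put $\nabla_i\psi=(\psi-\psi\circ\sigma_i)/(h_i-h_{i+1})$. For symmetric $\psi$, the recursion for divided differences gives $\mathcal D_I\psi=\nabla_{k-1}\cdots\nabla_1\partial_1\psi$. Now $\nabla_i\psi(h)$ is the average of $(\partial_i-\partial_{i+1})\psi$ on the segment from $\sigma_ih$ to $h$. Hence, on symmetric functions, $\mathcal D_I$ is bounded from $C^k([a,b]^k)$ to $C^0([a,b]^k)$ and annihilates polynomials of degree less than $k$.

\step{Step 2: a model with $k$ spikes.} Integrate $f$ over the $N-k$ rows of the data that carry the frozen spikes. This gives a function $\widetilde f$ of the remaining $p'=p-N+k$ rows. It is bounded by one, does not depend on $h_1,\dots,h_k$, and is invariant under left rotations. Therefore
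\[
u=\E\widetilde f(Z+M),\qquad M=UH^{1/2}G^*,\qquad H=\diag(h_1,\dots,h_k),
\]
where $Z$ and $G$ are standard Gaussian of sizes $p'\times n$ and $n\times k$, $U$ is a uniform $p'\times k$ frame, and the three are independent.

Use the inner product $\langle A,B\rangle=(2/\kappa)\operatorname{Re}\Tr A^*B$, with norm $|\cdot|$. It makes standard Gaussian matrices into standard Gaussian vectors. The Hermite expansion of $\widetilde f$ gives
\begin{equation}\label{e:herm}
\E_Z\widetilde f(Z+M)=\sum_{j\ge0}\frac{\langle t_j,M^{\otimes j}\rangle}{j!},\qquad|t_j|^2\le j! .
\end{equation}
Applying this to translates of $\widetilde f$ shows that the $j$-th derivative of the left side has norm at most $\sqrt{j!}$ at every $M$.

Choose $\eta\in(0,1)$ such that $R=(1-\eta)\sqrt{p/n}$ satisfies $b/R\le1-\eta$ for large $p$. Let $\mathcal G=\{\|G\|^2\le(1+\eta)n\}$, so that $\PP(\mathcal G^c)\le Ce^{-n/C}$. Split $u=u_1+u_2$ according to $\mathcal G$ and $\mathcal G^c$. Both parts are symmetric. The derivatives of $M$ in $h$ of order at most $k$ have norm at most $C\|G\|$. Since $n\ge p^{1/4}$,
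\begin{equation}\label{e:u2}
\|u_2\|_{C^k}\le C\,\E[(1+\|G\|)^k\mathbf 1_{\mathcal G^c}]\le Ce^{-n/C}\le C(n/p)^{k/2}.
\end{equation}

\step{Step 3: a second moment bound.} Changing the sign of a column of $U$ preserves its law. Thus \eqref{e:herm} gives $u_1=\sum_{j\ge0}Q_j$, where
\[
Q_j(h)=\frac{\langle t_{2j},\E[M^{\otimes2j}\mathbf 1_{\mathcal G}]\rangle}{(2j)!}
\]
is a symmetric homogeneous polynomial of degree $j$. This formula holds for all $h\in[0,\infty)^k$. Let primes denote an independent copy of $(U,G)$. By Cauchy--Schwarz and the symmetry of $M$,
\[
Q_j(h)^2\le\frac{\E[\langle M,M'\rangle^{2j}\mathbf 1_{\mathcal G'}]}{(2j)!}\le\E[e^{\langle M,M'\rangle}\mathbf 1_{\mathcal G'}].
\]
We bound the right side for $h\in[0,R]^k$. Write $\langle M,M'\rangle=\langle U,Y\rangle$, where $Y=M'GH^{1/2}$ satisfies $|Y|\le R|G'^*G|$. Realize $U$ as the polar factor of a standard Gaussian $p'\times k$ matrix $G_1$. Then $\E[G_1\mid U]=\gamma U$ for a constant $\gamma$ with $\gamma^2/p\to1$. Jensen's inequality gives
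\[
\E_Ue^{\langle U,Y\rangle}\le\exp\bigl(|Y|^2/(2\gamma^2)\bigr).
\]
Given $G'$, on $\mathcal G'$ we have $|G'^*G|^2\le(1+\eta)n\chi$, where $\chi$ is chi-square with $2k^2/\kappa$ degrees of freedom. Moreover,
\[
R^2(1+\eta)n/\gamma^2\to(1-\eta)^2(1+\eta)<1 .
\]
Hence $|Q_j|\le C$ on $[0,R]^k$, uniformly in $j$.

\step{Step 4: conclusion.} By homogeneity, $|Q_j|\le C(b/R)^j$ on $[0,b]^k$. Markov's inequality states that $\|Q'\|_\infty\le2j^2b^{-1}\|Q\|_\infty$ for polynomials of degree $j$ on $[0,b]$. It gives $\|Q_j\|_{C^k}\le Cj^{2k}(b/R)^j$ for $j\ge1$. By Step~1,
\[
|\mathcal D_Iu_1|\le C\sum_{j\ge k}j^{2k}(b/R)^j\le C(n/p)^{k/2}.
\]
Step~1 and \eqref{e:u2} give the same bound for $u_2$.
\end{proof}

\subsubsection{Proof of (b)}

Choose $0<a<b<\sqrt c$ with $\mathcal K\subset(a,b)^K$. We contract the clusters along a path
\[
h_i(t)=y_\ell(t)+t\delta_i\quad(i\in I_\ell,\ 0\le t\le1),\qquad y(1)=x,
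\]
on which the first $K$ power sums are constant. This means that
\begin{equation}\label{e:orth}
\sum_i\dot h_i\,Q(h_i)=0\quad\text{for every polynomial $Q$ of degree less than $K$.}
\end{equation}
After division by $m$, this is a linear system for $\dot y$. Its matrix is the invertible matrix $(d_\ell y_\ell^j)_{0\le j<K,\,\ell\le K}$ plus $\mathrm O(\rho)$, and its right side is $\mathrm O(\rho)$. For small $\rho_0$, the solution therefore exists on $[0,1]$, satisfies $|\dot h_i|\le C\rho$, and stays in $[a,b]^N$ with separated clusters. Its endpoint is $h(0)=[y]$, where $y$ is the vector of matched centers.

Fix $t$, and choose one index $i_\ell$ in each block. Let $Q$ be the polynomial of degree less than $K$ with $Q(h_{i_\ell})=\partial_{i_\ell}u$ for all $\ell$. If $h_i$ differs from all the $h_{i_\ell}$, Newton's interpolation formula gives
\[
\partial_iu-Q(h_i)=\mathcal D_{\{i,i_1,\dots,i_K\}}u\cdot\prod_\ell(h_i-h_{i_\ell}).
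\]
Otherwise the left side vanishes, by the symmetry of $u$. One factor in the product is at most $2\rho$ in absolute value. By \eqref{e:orth} and Lemma~\ref{l:dd} with $k=K+1$,
\[
\Bigl|\frac d{dt}u(h(t))\Bigr|=\Bigl|\sum_i\dot h_i\bigl(\partial_iu-Q(h_i)\bigr)\Bigr|\le Cm\rho^2(n/p)^{(K+1)/2}.
\]
Integrate in $t$ and take the supremum over $f$.\qed

\subsection{Proof of Theorem~\ref{t:main}(i) and of Theorem~\ref{t:simple}}

Let $\theta$ have density $\pi$, so that $\PP_{\pi,\cP}=\E\,\Q_h$. The law $\overline\Q=\int\Q_{[\theta]}\pi(\theta)\,d\theta$ does not depend on $\cP$. It suffices to show that $\TV(\PP_{\pi,\cP},\overline\Q)\to0$. By convexity and Proposition~\ref{p:pop}(c),
\[
\TV(\PP_{\pi,\cP},\overline\Q)\le\E\,\TV(\Q_h,\Q_{[x]})+o(1),
\]
and the same holds with $y$ in place of $x$.

For simple spikes, $h=[x]$. This proves Theorem~\ref{t:simple}. In general, we may restrict $\theta$ to a compact set at an arbitrarily small cost. Proposition~\ref{p:pop}(a) and Theorem~\ref{t:comp} then give
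\[
\TV(\Q_h,\Q_{[x]})=\OP(\mathsf S^{\out}),\qquad\TV(\Q_h,\Q_{[y]})=\OP(\mathsf S^{\bur})
\]
in the respective cases. Bounded convergence finishes the proof, provided $n\ge p^{1/4}$ in the buried case.

To remove this condition, put $n'=\max(n,\lceil p^{1/4}\rceil)$. This leaves $c$ unchanged and increases $\mathsf S^{\bur}$ by at most $Cp^{-1/2}$, since $K\ge3$. The Gram matrix of $n'$ observations is conjugation invariant, so it can be simulated from its eigenvalues without knowing the parameters. Its $n\times n$ corner is the Gram matrix of $n$ observations. Hence the distance for $n$ is at most the distance for $n'$.\qed

\subsection{Proof of Theorem~\ref{t:main}(ii)}

\begin{prop}[The moment statistic]\label{p:mom}
Assume \eqref{e:H} and $\epsilon_p:=m^{-1}\max(1,p/n)^{(K+1)/2}\to0$. Under $\Q_h$, $\widehat\theta\to\theta$ in probability, and
\[
\widehat M_{K+1}-\sum_\ell m_\ell\widehat\theta_\ell^{\,K+1}
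=\frac{K+1}2\sum_\ell D_\ell\prod_{j\ne\ell}(\theta_\ell-\theta_j)+\OP(m\epsilon_p)+\oP(m^3/p^2).
\]
\end{prop}

\begin{proof}
The assumption forces $n\to\infty$. Each term $\Tr(X_{i_1}X_{i_1}^*\cdots X_{i_k}X_{i_k}^*)$ has mean $\Tr\Sigma^k$, where $\Sigma$ is the covariance. If two terms share $j$ indices, their covariance equals that of their conditional means given the shared vectors.

For $j=1$, such a conditional mean is $X_i^*\Sigma^{k-1}X_i$, of variance $\mathrm O(p)$. For $j\ge2$, it is a product of $j$ forms $X_i^*\Sigma^eX_{i'}$ with $i\ne i'$. Each form has $L^{2j}$ norm $\mathrm O(\sqrt p)$, so the variance is $\mathrm O(p^j)$ by H\"older's inequality. A fraction $\mathrm O(n^{-j})$ of all pairs of terms share $j$ indices. Averaging over $V$ preserves the mean and does not increase the variance. Therefore $\Var\widehat t_k\le C\max(1,p/n)^k$, and
\[
\widehat M_k=\sum_ih_i^k+\OP(m\epsilon_p),\qquad k\le K+1 .
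\]
Since $m^{-1}\sum_ih_i^k=\Psi_k(x)+\mathrm O(\rho^2)$ for $k\le K$, we get $\widehat\theta=x+\OP(\rho^2+\epsilon_p)$.

Let $Q(t)=\sum_{k=1}^{K+1}q_kt^k$ be the monic polynomial with $Q'(t)=(K+1)\prod_\ell(t-x_\ell)$. By the definition of $\widehat\theta$, the statistic equals $\sum_kq_k\widehat M_k-\sum_\ell m_\ell Q(\widehat\theta_\ell)$. As $Q'(x_\ell)=0$, this is
\[
\sum_iQ(h_i)-\sum_\ell m_\ell Q(x_\ell)+\OP(m\epsilon_p+m\rho^4)
=\frac12\sum_\ell Q''(x_\ell)D_\ell+\OP(m\epsilon_p+m\rho^3).\qedhere
\]
\end{proof}

For a $q\times n$ matrix $Z$, define
\[
\zeta(Z)=\frac{n\Tr(ZZ^*/n-I)^2-q(q+\kappa-1)}{q\sqrt{2\kappa}} .
\]
Under $\Q_h$, write $X=(I_p+\diag(h,0))^{1/2}Z$ with $Z$ standard Gaussian, and let $Z_\ell$ consist of the rows of $Z$ indexed by $I_\ell$.

\begin{prop}[The outlier statistic]\label{p:out}
Assume \eqref{e:H} and $\theta_\ell>\sqrt c$. Then
\[
T_\ell=\frac{D_\ell}{(1+\theta_\ell)^4}+\xi_\ell+\oP\Bigl(\frac mn+\frac{m^3}{p^2}\Bigr),\qquad\xi_\ell=\OP(m/n).
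\]
If $c=0$, then moreover $n\,m_\ell^{-1}(1+\theta_\ell)^2\xi_\ell=\kappa-1+\sqrt{2\kappa}\,\zeta(Z_\ell)+\oP(1)$.
\end{prop}

The proof is in Appendix~\ref{s:outlier}.

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
In the outlier case $c<\infty$, so $\epsilon_p=\mathrm O(1/m)$ and $\widehat\theta\to\theta$. Propositions~\ref{p:pop}(b) and~\ref{p:out} give
\[
\widehat v_1=v_1(\theta,\cP)+\OP(1/\mathsf S^{\out})+\oP(1).
\]
In the buried case $c>0$, so $\epsilon_p\le C(m/p)^2/\mathsf S^{\bur}$. Propositions~\ref{p:pop}(b) and~\ref{p:mom} give $\widehat\theta\to\theta$ and
\[
\widehat v_0=v_0(\theta,\cP)+\OP(1/\mathsf S^{\bur})+\oP(1).
\]
There are finitely many labelings, the functions \eqref{e:v} are continuous, and $\theta$ is generic. Hence the minimizer equals $\cP$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{t:crit}}

\textbf{Step 1: the lower bound on the distance.} Here $m^3/p^2\asymp m/n$. Put
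\[
\widehat\zeta_\ell=\frac{n\,m_\ell^{-1}(1+\widehat\theta_\ell)^2T_\ell-\kappa+1}{\sqrt{2\kappa}} .
\]
Propositions~\ref{p:pop}, \ref{p:mom} and~\ref{p:out} give $\widehat\zeta_\ell=\mu_\ell(\theta,\cP)+\zeta(Z_\ell)+\oP(1)$. The $Z_\ell$ are independent. By Lemma~\ref{a:zeta}, $(\widehat\theta,\widehat\zeta)$ converges in law under $\PP_{\pi,\cP}$ to $(\theta,\mu(\theta,\cP)+G)$, where $\theta$ has density $\pi$ and $G\sim\mathcal N(0,I_K)$ is independent of it. The distance between the limits for $\cP$ and $\cP'$ is the right side of \eqref{e:crit}. Total variation is lower semicontinuous under weak convergence, which proves one inequality.

\step{Step 2: deterministic spectra with common centers.} Let $h$ and $h'$ satisfy \eqref{e:H} and have the same centers. Suppose that their normalized spreads $p^2m^{-3}D_\ell$ converge to $v_\ell(\theta,\cP)$ and $v_\ell(\theta,\cP')$. Let $L,L'$ be their densities from Section~\ref{s:a}, and let $\mu,\mu'$ be the corresponding vectors. Since $\sqrt n\,\Delta_\ell$ is bounded, \eqref{e:L2} and both parts of (F3) give $\E_0L^2\to e^{|\mu|^2}$.

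Let $\boldsymbol\zeta$ be the vector obtained by applying $\zeta$ to the $K$ matrices of Section~\ref{s:a}. By Lemma~\ref{a:zeta}, it is asymptotically $\mathcal N(0,I_K)$ under $\bigotimes P_\ell^0$ and $\mathcal N(\mu,I_K)$ under $\bigotimes P_\ell$. We now argue as in Janson \cite{Ja}. By uniform integrability, every subsequential limit $(L_\infty,G)$ of $(L,\boldsymbol\zeta)$ under $\bigotimes P_\ell^0$ satisfies
\[
\E[L_\infty\mid G]=e^{\mu\cdot G-|\mu|^2/2},\qquad\E L_\infty^2\le e^{|\mu|^2}.
\]
The conditional mean already has second moment $e^{|\mu|^2}$, so it equals $L_\infty$. The same holds for $L'$. Therefore
\[
\TV(\Q_h,\Q_{h'})\le\tfrac12\E_0|L-L'|\to2\Phi(|\mu-\mu'|/2)-1 .
\]

\step{Step 3: averaging.} By Proposition~\ref{p:pop}(c), the random spectra $h,h'$ of the two models can be coupled so that their centers agree with probability tending to one. Let $F(\theta)$ be the bracket in \eqref{e:crit}. Step~2 holds along every sequence, hence uniformly for centers in a compact set. With Proposition~\ref{p:pop}(a) and (b), it gives $\TV(\Q_h,\Q_{h'})\le F(x)+\oP(1)$. Take expectations and use convexity. Since $\E F(x)\to\int F\pi$, this proves the other inequality.\qed

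\section{Discussion}\label{s:disc}

\subsection{What the thresholds mean for inference}

Theorem~\ref{t:simple} shows that the signal ranks required by assumption (A6) of \cite{SV} cannot be estimated in the model of that paper without further information on the strengths. A known multiplicity pattern with $m\to\infty$ is such information, and Theorem~\ref{t:main} gives the amount of data needed to use it. The repetitions need not be exact. By Weyl's inequality, changing the spikes of $A_p$ and $B_p$ by $o(m/p)$ preserves Proposition~\ref{p:pop}(a) and (b), and hence Theorem~\ref{t:main}(ii).

\subsection{Limits of the results and open questions}

\emph{Critical windows.} The exact error is obtained only for $c=0$. For $c>0$, we determine the order of the threshold but not the behavior when $\mathsf S^\star$ has a positive finite limit. We also do not describe the crossover from $p^{1/2}$ to $p^{2/3}$ when $\theta_1-\sqrt c\to0$.

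\emph{Remaining parameters.} We do not treat recovery at nongeneric strengths, repeated spikes of bounded multiplicity when $n/p^2$ does not tend to zero, or ranks proportional to $p$.

\emph{Model assumptions.} The data are Gaussian, and the noise level and the multiplicities are known. When $p/n\to\infty$, we expect each further unknown parameter to use up one more moment, and so to change the exponent $(K+1)/2$.

\appendix
\section{Appendix: auxiliary facts}\label{s:facts}

\begin{lem}[Power sums]\label{a:power}
The map $\Psi$ is a diffeomorphism of $\Theta$ onto an open set.
\end{lem}

\begin{proof}
Its Jacobian is a nonzero multiple of a Vandermonde determinant. Suppose that $\Psi(x)=\Psi(y)$ with $x\ne y$. Then $\psi(t)=\sum_\ell d_\ell(\mathbf 1_{t<y_\ell}-\mathbf 1_{t<x_\ell})$ is orthogonal to all polynomials of degree less than $K$. Each summand is supported on an interval. Because $x$ and $y$ are ordered, summands of opposite signs have disjoint supports. Thus $\psi$ is nonzero and changes sign at most $K-1$ times. A polynomial with the same sign changes gives a contradiction.
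\end{proof}

\begin{lem}[Generic strengths]\label{a:generic}
For $\cP\ne\cP'$ and $i\in\{0,1\}$, the rational function $v_i(\cdot,\cP)-v_i(\cdot,\cP')$ is not identically zero.
\end{lem}

\begin{proof}
Some index $j$ is separated from $1$ by exactly one of the two labelings. Multiply all strengths other than $\theta_1$ and $\theta_j$ by $t$, and let $t\to0$. Put $\beta=d_1d_j\theta_1^2\theta_j^2/(\theta_1-\theta_j)^2$. Up to sign, the difference tends to $\beta d_1$ for $i=1$, and to $\beta(\theta_1-\theta_j)(d_1\theta_1^{K-2}-d_j\theta_j^{K-2})$ for $i=0$. Neither vanishes identically, since $K\ge3$.
\end{proof}

\begin{lem}[Traces of weighted Wishart matrices]\label{a:traces}
Let $Z,R$ be as in \textnormal{(F1)}, with $\|R\|\le C$. Put $\gamma_k=n^{-1}\Tr R^k$ and $Y=n^{-1}ZRZ^*-\gamma_1I$. Then $\E Y=0$ and
\begin{gather*}
\E\Tr Y^2=\gamma_2\frac{q(q+\kappa-1)}n,\qquad
\E\Tr Y^3=\gamma_3\frac{q^3}{n^2}+\mathrm O\Bigl(\frac{q^2}{n^2}\Bigr),\\
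\E\Tr Y^4=2\gamma_2^2\frac{q^3}{n^2}+\mathrm O\Bigl(\frac{q^2}{n^2}+\frac{q^4}{n^3}\Bigr).
\end{gather*}
For deterministic $B$, $\Var\Tr(Y^kB)\le C_k\|B\|^2(q/n)^k$. If $\Tr B=0$, then $\E\Tr(Y^kB)=0$.
\end{lem}

\begin{proof}
Write $Y=n^{-1}\sum_jR_{jj}F_j$, where $F_j=z_jz_j^*-I$ and $z_j$ is the $j$-th column of $Z$. The $F_j$ are independent and centered. We have $\E F_1^2=(q+\kappa-1)I$, $\E\Tr F_1^3=q^3+\mathrm O(q^2)$, $\E\Tr F_1^4=\mathrm O(q^4)$ and $\E\Tr F_1F_2F_1F_2=\mathrm O(q^2)$. Expanding the traces gives the means. The gradient of $\Tr(Y^kB)$ in $Z$ has norm at most $Cn^{-1}\sqrt q\,\|B\|\,\|Y\|^{k-1}\|Z\|$, so the Poincar\'e inequality and (F1) give the variance. Finally, $\E Y^k$ is a scalar matrix, by rotation invariance.
\end{proof}

\begin{lem}[The quadratic statistic]\label{a:zeta}
Let $Z$ be standard Gaussian of size $q\times n$, with $q\to\infty$ and $q/n\to0$. Then $\zeta(Z)$ converges in law to $\mathcal N(0,1)$. If $\Delta$ is real, diagonal and traceless, and $\|\Delta\|=\mathrm O(n^{-1/2})$, then
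\[
\zeta\bigl((I+\Delta)^{1/2}Z\bigr)=\zeta(Z)+\frac{n\Tr\Delta^2}{q\sqrt{2\kappa}}+\oP(1).
\]
\end{lem}

\begin{proof}
Let $W=ZZ^*/n-I$ and $H_{ij}=\Tr F_iF_j$, so that $n\Tr W^2=n^{-1}\sum_{i,j}H_{ij}$. The diagonal terms have total mean $q(q+\kappa-1)$ and variance $\mathrm O(q^3/n)=o(q^2)$. The other terms form a degenerate $U$-statistic. We have $\E H_{12}^2\sim\kappa q^2$, $\E H_{12}^4=\mathrm O(q^4)$, and $G_{12}:=\E[H_{13}H_{23}\mid F_1,F_2]=\kappa H_{12}$. Thus $(\E G_{12}^2+n^{-1}\E H_{12}^4)/(\E H_{12}^2)^2\to0$. This is the condition under which Hall's theorem \cite[Theorem~1]{Ha} gives asymptotic normality, here with variance $2\kappa q^2$.

Replacing $Z$ by $(I+\Delta)^{1/2}Z$ changes $\Tr W^2$ by
\[
\Tr\Delta^2+2\Tr\bigl(\Delta(I+\Delta)W\bigr)+2\Tr(\Delta W^2)+\Tr(\Delta W\Delta W).
\]
By Lemma~\ref{a:traces}, the last three terms are $\OP(\sqrt q/n+q/n^{3/2}+q^2/n^2)=\oP(q/n)$.
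\end{proof}

\section{Proof of Proposition~\ref{p:out}}\label{s:outlier}

Put $q=m_\ell$, $\varrho=m/p$ and $\varepsilon=m/n+m\varrho^2$. Since $c<\infty$, we have $m/n\le C\varrho$ and $m^3/n^2\le C\varepsilon$. Write
\[
S=S_0+n^{-1}Z_\ell^*\Lambda Z_\ell,\qquad\Lambda=\diag(1+h_i)_{i\in I_\ell},\qquad\Lambda^{-1}=aI+\Delta,\qquad\Tr\Delta=0 .
\]
The matrix $S_0$ is independent of $Z_\ell$. We have $a\to(1+\theta_\ell)^{-1}$, $\|\Delta\|\le C\varrho$, and
\begin{equation}\label{e:Delta}
\Tr\Delta^2=(1+\theta_\ell)^{-4}D_\ell+o(\varepsilon).
\end{equation}

\step{Step 1: the location of the outliers.} Let $S_{\mathrm w}$ be the contribution of the $p-N$ noise rows to $S$, and let $X_{\mathrm s}$ consist of the first $N$ rows of $X$. For real $z>\|S_{\mathrm w}\|$, the number of eigenvalues of $S$ above $z$ equals the number of eigenvalues of $n^{-1}X_{\mathrm s}(z-S_{\mathrm w})^{-1}X_{\mathrm s}^*$ above one. For fixed $z>b_c$, (F1) and (F2) show that this matrix is $\mathsf g(z)\diag(1+h_i)+\oP(1)$.

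Hence, for each $j$ with $\theta_j>\sqrt c$, the $\widehat\lambda_i$ with $i\in I_j$ converge uniformly to $\phi_c(\theta_j)$, and all remaining eigenvalues are at most $b_c+\oP(1)$; compare \cite{H}. The same argument applies to $S_0$, with the $\ell$-th cluster absent.

Fix a small $r>0$, and let $\mathcal C$ be the circle of radius $r$ around $\phi_c(\theta_\ell)$. With probability tending to one, the concentric disc of radius $3r$ contains no eigenvalue of $S_0$, and the eigenvalues of $S$ in that disc are the $\widehat\lambda_i$ with $i\in I_\ell$, all inside $\mathcal C$. Put
\[
w(z)=n^{-1}\Tr(z-S_0)^{-1}-a .
\]
Since $S_0-S_{\mathrm w}$ has rank $o(n)$, $w$ converges uniformly to $\mathsf g-(1+\theta_\ell)^{-1}$ on the disc of radius $2r$. Thus, with probability tending to one, $w$ is bounded away from zero near $\mathcal C$ and has exactly one zero $z_*$ inside it. This zero is simple and real, and $z_*\to\phi_c(\theta_\ell)$.

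Let $\oint$ denote $(2\pi\mathrm i)^{-1}\int_{\mathcal C}dz$, and put $g(z)=n^{-1}\Tr(z-S)^{-1}$. Insert $g=g_\ell+n^{-1}\sum_{i\in I_\ell}(z-\widehat\lambda_i)^{-1}$ and compute residues. This gives
\begin{equation}\label{e:contour}
T_\ell=\frac n3\oint(g-a)^3-\frac1q\Bigl(\frac n2\oint(g-a)^2\Bigr)^2 .
\end{equation}
The dependence on $a$ cancels between the two terms.

\step{Step 2: expansion of the determinant.} Put
\[
Y(z)=n^{-1}Z_\ell(z-S_0)^{-1}Z_\ell^*-(w(z)+a)I,\qquad\tau_k(z)=\Tr\bigl[(Y(z)-\Delta)^k\bigr].
\]
Condition on $S_0$ and diagonalize it. Then (F1) and Lemma~\ref{a:traces} apply to $Y(z)$, with $\gamma_2=-w'$ and $\gamma_3=w''/2$. They give $\|Y\|=\OP(\sqrt\varrho)$ and
\begin{equation}\label{e:tau}
\begin{aligned}
\tau_1&=\OP(\sqrt{m/n}),&\qquad\tau_2&=\Tr\Delta^2-\frac{q^2}nw'+\xi+\oP(\varepsilon),\\
\tau_3&=\frac{q^3}{2n^2}w''+\oP(\varepsilon),&\tau_4&=\frac{2q^3}{n^2}w'^2+\oP(\varepsilon),
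\end{aligned}
\end{equation}
where $\xi(z)=\Tr Y(z)^2+q^2w'(z)/n=\OP(m/n)$.

For the terms containing $\Delta$, we used the following bounds. Since $\Tr\Delta=0$,
\[
\Tr(Y\Delta)=\OP(\varrho\sqrt{m/n})=\OP(\varepsilon/\sqrt m),\qquad\Tr(Y^2\Delta)=\OP(\varrho m/n).
\]
All other such terms in $\tau_3$ and $\tau_4$ are $\OP(m\varrho^{5/2})$ by operator norms. The underlying moment bounds are uniform on the circle of radius $2r$. By Cauchy's formula, all these estimates therefore hold uniformly on the disc of radius $3r/2$, and may be differentiated.

We have $\det(z-S)=\det(z-S_0)\det(-\Lambda)\det(wI+Y-\Delta)$. Hence, near $\mathcal C$,
\[
g-a=w+\frac sn,\qquad s=q\frac{w'}w+\Xi',\qquad\Xi=\sum_{k\ge1}\frac{(-1)^{k-1}\tau_k}{k\,w^k}.
\]
The function $\Xi$ is single valued. Its terms with $k\ge5$ sum to $\OP(m\varrho^{5/2})=\oP(\varepsilon)$. In particular,
\begin{equation}\label{e:rough}
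\Xi=\frac{q^2}{2n}\frac{w'}{w^2}+\OP(\sqrt{m/n}+\varepsilon),\qquad s=q\frac{w'}w+\oP(m).
\end{equation}

\step{Step 3: cancellation of the bias.} Since $w$ is analytic inside $\mathcal C$,
\[
\frac n3\oint(g-a)^3=\oint w^2s+\frac1n\oint ws^2+\frac1{3n^2}\oint s^3 .
\]
The first term equals $-2\oint ww'\,\Xi$, to which $\tau_1$ does not contribute. In the second term, we use $\oint w'\Xi'=-\oint w''\Xi$ and $\Xi'^2/n=\oP(\varepsilon)$. By \eqref{e:tau} and \eqref{e:rough}, up to errors $\oP(\varepsilon)$,
\begin{align*}
\oint w^2s&=\Tr\Delta^2+\xi(z_*)-\frac{q^2}n\oint\frac{w'^2}w+\frac{q^3}{n^2}\oint\Bigl(\frac{w'^3}{w^3}-\frac{w'w''}{3w^2}\Bigr),\\
\frac1n\oint ws^2&=\frac{q^2}n\oint\frac{w'^2}w-\frac{q^3}{n^2}\oint\frac{w'w''}{w^2},\\
\frac1{3n^2}\oint s^3&=\frac{q^3}{3n^2}\oint\frac{w'^3}{w^3}.
\end{align*}
The terms of order $q^2/n$ cancel. Those of order $q^3/n^2$ add up to
\[
\frac{4q^3}{3n^2}\oint\Bigl(\frac{w'^3}{w^3}-\frac{w'w''}{w^2}\Bigr)=-\frac{2q^3}{3n^2}\oint\Bigl(\frac{w'^2}{w^2}\Bigr)'=0 .
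\]
In the other integral of \eqref{e:contour}, the leading terms from \eqref{e:rough} also cancel:
\[
\frac n2\oint(g-a)^2=-\oint w'\,\Xi+\frac1{2n}\oint s^2=\OP(\sqrt{m/n}+\varepsilon)+\oP(m^2/n).
\]
Its square divided by $q$ is $\oP(\varepsilon)$. Therefore $T_\ell=\Tr\Delta^2+\xi(z_*)+\oP(\varepsilon)$. With \eqref{e:Delta} and $\xi_\ell=\xi(z_*)$, this is the first assertion.

\step{Step 4: the case $c=0$.} Now $z_*\to1+\theta_\ell$ and $-w'(z_*)\to(1+\theta_\ell)^{-2}$. By Lemma~\ref{a:traces}, the conditional mean of $\xi_\ell$ is $-(\kappa-1)qw'(z_*)/n$.

Write $R=(z_*-S_0)^{-1}=z_*^{-1}I+R_1$, where $R_1$ is bounded and has rank at most $p$. Correspondingly, $Y(z_*)=z_*^{-1}W+Y_1$, where $W=Z_\ell Z_\ell^*/n-I$. Apply (F1) on a $p$-dimensional subspace containing the range of $R_1$. It gives $\|Y_1\|=\mathrm O(\sqrt{mp}/n)$ and $\|Z_\ell R_1\|=\mathrm O(\sqrt p)$ in every $L^t$. The gradient of $\Tr Y(z_*)^2-z_*^{-2}\Tr W^2$ in $Z_\ell$ is a constant multiple of
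\[
n^{-1}\bigl(Y_1Z_\ell R+z_*^{-1}WZ_\ell R_1\bigr).
\]
By the Poincar\'e inequality, this difference has conditional variance $\mathrm O(m^2p/n^3)=o(m^2/n^2)$. Hence
\[
\xi_\ell=\frac{q}{n(1+\theta_\ell)^2}\Bigl(\kappa-1+\sqrt{2\kappa}\,\zeta(Z_\ell)+\oP(1)\Bigr),
\]
which is the second assertion.\qed

\begin{thebibliography}{99}\small
\bibitem{A} T.~W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34 (1963).
\bibitem{BCY} Z. Bai, J. Chen and J. Yao. On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. \emph{Aust. N. Z. J. Stat.} 52 (2010).
\bibitem{BaiS} Z. Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
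\bibitem{BS} J. Baik and J.~W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97 (2006).
\bibitem{CM} T.~T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19 (2013).
\bibitem{CFHLS} B. Collins, K. Fujie, T. Hasebe, F. Leid and N. Sakuma. Fluctuations of eigenvalues of a polynomial on Haar unitary and finite rank matrices. arXiv preprint.
\bibitem{Ha} P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14 (1984).
\bibitem{H} J. Huang. Mesoscopic perturbations of large random matrices. arXiv:1412.4193.
\bibitem{Ja} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4 (1995).
\bibitem{J} I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29 (2001).
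\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017).
\bibitem{LLY} M. Li, Z. Li and J. Yao. Mean-shift PCA by knockoff mean. arXiv:2605.25460.
\bibitem{Mec} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Me} X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{MP} J.~A. Mingo and M. Popa. Real second order freeness and Haar orthogonal matrices. \emph{J. Math. Phys.} 54 (2013).
\bibitem{MSS} J.~A. Mingo, P. \'Sniady and R. Speicher. Second order freeness and fluctuations of random matrices II: unitary random matrices. \emph{Adv. Math.} 209 (2007).
\bibitem{OMH} A. Onatski, M.~J. Moreira and M. Hallin. Signal detection in high dimension: the multispiked case. \emph{Ann. Statist.} 42 (2014).
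\bibitem{PWBM} A. Perry, A.~S. Wein, A.~S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46 (2018).
\bibitem{SV} N. Sakuma and J.-L. Valeau. Fluctuations of sample eigenvalues in a spiked covariance model with Haar-rotated spikes: a transition at $p^2\asymp n$. arXiv:2611.16739.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020).
\bibitem{Y} L. Ying. Blind free deconvolution over one-parameter sparse families via eigenmatrix. arXiv:2501.10660.
\end{thebibliography}
\end{document}
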